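# A sharp sparsity exponent for false alarms in Gaussian correlation screening

Claude

*Autonomous unpublished manuscript*

***Abstract*—The local dependence measure $J$ used to set correlation screening thresholds depends only on pairs of variables, while the false alarm probability depends on all of them jointly. We ask when pairwise information is enough. The data are Gaussian, the sample size $n\ge4$ is fixed, and the number of variables $p$ grows. Suppose that $J$ is bounded and that each variable has $O(p^x)$ population correlations exceeding a fixed $\gamma_0<1$ in magnitude, where $x<1/(n-2)$. We prove that discoveries among the remaining pairs do not cluster and that their number is asymptotically mixed Poisson. The correlation matrix may be dense and singular. If in addition $J\to1$, the thresholds for independent variables are asymptotically exact. The exponent is sharp: at $x=1/(n-2)$ the mixed Poisson law can fail with $J$ bounded. The proof rests on an incidence estimate for the planes spanned by pairs of variables.**

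**Keywords:** correlation screening, dependence measure, singular covariance, Poisson approximation, incidence geometry.

## I. INTRODUCTION

Suppose that a few samples of a great many variables are observed, and that every pair whose sample correlation exceeds a threshold is reported. Hero and Rajaratnam [1] showed that the mean number of reports is governed by a local dependence measure $J$. Sricharan, Hero and Rajaratnam [2] constructed an estimator $\hat J$. They proposed keeping the thresholds for independent variables when $J=1$, and adjusting them by means of $\hat J$ otherwise.

Although $J$ is a pairwise quantity, the Poisson limit in [1] and the analysis in [2] impose conditions on joint densities of larger sets of variables. The later theory of Wei, Rajaratnam and Hero [3] combines sparsity with control of determinants of small principal submatrices. Such conditions have a purpose. If three variables are linearly dependent and two of them have nearly proportional samples, then typically all three do. Linear relations can therefore produce clusters of false discoveries, which a mean does not detect.

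We ask what follows from conditions on pairs alone, with arbitrary linear relations allowed. For Gaussian data with fixed $n\ge4$ and bounded $J$, we show that false discoveries do not cluster if each variable has $O(p^x)$ strongly correlated partners, with $x<1/(n-2)$. We also show that they can cluster at $x=1/(n-2)$. The positive result covers every correlation matrix whose off-diagonal entries are bounded away from $\pm1$, whatever its rank.

Dense equicorrelated and Toeplitz populations have been studied for growing $n$ in [4], [5]. The closest result with a purely pairwise hypothesis is due to Benjamini, Schramm and Sodin [6], who prove a Poisson limit for the number of randomly projected points in a small fixed window. We borrow their device of discarding correlated coincidences. Our coincidences involve two variables each, so their second moment involves four variables and is not directly controlled by $J$.

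To close this gap we use a Sylvester–Gallai lemma, close to that of Ai, Dvir, Saraf and Wigderson [7] for separated sets, and a count in the spirit of Wolff's hairbrush argument [8]. The passage from joint probabilities to energies goes back to Kaufman [9]. Our last step uses the idea of identifying mixed Poisson laws through conditional intensities [10].

Section II fixes notation and Section III states the results. Section IV proves the incidence estimate, and Section V derives the limit theorem. Section VI gives examples and proves sharpness. Section VII concludes.

## II. PRELIMINARIES

### A. Definitions

We observe $n\ge4$ independent samples of a $p$-variate normal vector with correlation matrix $\Gamma=(\gamma_{ij})$. Limits are taken as $p\to\infty$ with $n$ fixed. Put
$$m=n-1,\qquad d=n-2,\qquad M=\tbinom p2,\qquad \epsilon=p^{-2/d}.$$

Choose unit vectors $a_i\in\mathbb R^p$ with $\langle a_i,a_j\rangle=\gamma_{ij}$. After centering, scaling and rotation, the data vectors are $X_i=Ga_i$, where $G$ is an $m\times p$ standard normal matrix. The Z-scores are $U_i=X_i/|X_i|$.

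For a pair $e=\{i,j\}$, write its absolute sample correlation as $\cos\theta_e$, with $\theta_e\in[0,\pi/2]$. Let $T_e=P_0(\cos\theta_e,n)$, where $P_0$ is the spherical cap probability of [1]. Thus $T_e$ is proportional to $\int_0^{\theta_e}\sin^{d-1}u\,du$, and is uniform on $[0,1]$ if $\gamma_{ij}=0$. The angle $\theta(\tau)$ at which $T_e=\tau$ is asymptotic to a constant times $\tau^{1/d}$.

The pair $e$ is *discovered at level $t$* if $T_e\le t/M$. The measure $J$ and its estimator are
$$J=\frac1M\sum_eJ(\gamma_e),\qquad J(\gamma_e)=\lim_{\tau\to0}\frac{P(T_e\le\tau)}{\tau},\qquad \hat J=\frac{\#\{e:T_e\le t_p/M\}}{t_p},$$
where $t_p\to\infty$ and $t_p=o(M)$.

Fix $\gamma_0\in(0,1)$. A pair is *strong* if $|\gamma_{ij}|>\gamma_0$, and *weak* otherwise. A discovered weak pair is a *false discovery*, and $W(t)$ is their number at level $t$. Write $J=J_0+J_1$ for the contributions of weak and strong pairs. Let $\kappa$ be the largest number of entries exceeding $\gamma_0$ in magnitude in a row of $\Gamma$, including the diagonal.

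Constants $C$ do not depend on $p$ and may change from line to line.

### B. One pair

Regression of $X_j$ on $X_i$ gives
$$\tan\theta_e=\frac{\sqrt{1-\gamma_e^2}\,|\xi'|}{|\gamma_e\chi+\sqrt{1-\gamma_e^2}\,\xi|},$$
where $\chi\sim\chi_m$, $\xi\sim N(0,1)$ and $\xi'\sim N(0,I_d)$ are independent. Conditioning on $\chi$ and $\xi$ yields
$$J(\gamma)=\frac{E|\gamma\chi+\sqrt{1-\gamma^2}\,\xi|^d}{(1-\gamma^2)^{d/2}\,E|\xi|^d}\asymp(1-\gamma^2)^{-d/2},\qquad P(T_e\le\tau)\le C\tau J(\gamma_e).\tag{1}$$
The limit defining $J(\gamma_e)$ is uniform over weak pairs.

For a weak pair, the density of $(X_i,X_j)$ is at most $C\exp(-(|X_i|^2+|X_j|^2)/4)$. Therefore
$$\mathrm{Law}(T_e,|X_i|,|X_j|)\le C\ \mathrm{Unif}[0,1]\otimes\mathrm{Law}(\sqrt2\chi)\otimes\mathrm{Law}(\sqrt2\chi).\tag{2}$$

### C. Leading components

Put $\delta=\sqrt{1-\gamma_0^2}$ and $\sigma=\delta/4$. We have the following *packing bound*: at most $C^k\kappa$ of the $a_i$ lie within $\sigma$ of a given $k$-dimensional subspace, and at most $C^k$ if no two of them form a strong pair. Indeed, in the latter case their projections are $\delta/2$-separated in the unit ball. The general case follows by choosing a maximal subset with no strong pair.

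Let $q=\lceil\sqrt{\log p}\,\rceil$ and $\eta=q^{-1/3}$. Let $V$ be spanned by $q$ leading eigenvectors of $Q=p^{-1}\sum_i a_ia_i^T$, and let $w_i$ be the projection of $a_i$ on $V^\perp$. Since $Q$ has trace one,
$$p^{-1}\sum_j\langle w_i,w_j\rangle^2=w_i^TQw_i\le1/q.$$
Hence, for each $i$, at most $\eta p$ indices $j$ have $|\langle w_i,w_j\rangle|>\eta$. The set $I=\{i:|w_i|\ge\sigma\}$ omits at most $C^q\kappa$ indices, which is $o(p)$ under our hypotheses.

Call $i$ and $j$ *apart* if they belong to $I$, form a weak pair, and satisfy $|\langle w_i,w_j\rangle|\le\eta$. Each $i\in I$ is apart from all but $o(p)$ indices, uniformly in $i$. Two pairs are *apart* if each index of one is apart from each index of the other.

Let $\mathcal F$ be generated by the restriction $G|_V$. For $i\in I$, let $g_i$ be the conditional density given $\mathcal F$ of $U_i$ multiplied by a random sign. Densities and integrals refer to the uniform probability measure on the sphere. Define
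$$\Lambda=\int\Big(\frac1{|I|}\sum_{i\in I}g_i\Big)^2.$$
Jensen's inequality gives $\Lambda\ge1$.

## III. CORRELATION SCREENING

**Theorem 1.** *Fix $n\ge4$ and $\gamma_0\in(0,1)$. Suppose that $J=O(1)$ and $\kappa=O(p^x)$, where $0\le x<1/(n-2)$. Then $E\Lambda=J_0+o(1)$, and the following hold.*

*(a) For any sequence of levels with $1\le t=o(M)$,*
$$E\,|W(t)/t-\Lambda|\le Ct^{-1/2}+o(1).$$

*(b) For fixed $t>0$,*
$$E\,d_{TV}\big(\mathrm{Law}(W(t)\mid\mathcal F),\ \mathrm{Poisson}(t\Lambda)\big)\to0.$$

*(c) For fixed $t>0$, with probability tending to one, no two false discoveries at level $t$ share a variable or are joined by a strong pair.*

If there are no strong pairs, both hypotheses hold automatically. The theorem gives the following justification of the two procedures in [2].

**Corollary 1.** *Assume the hypotheses of Theorem 1 and fix $t>0$.*

*(a) If $J\to1$, then $\hat J\to1$ in $L^1$. Moreover, half the number of variables that belong to a pair discovered at level $t$ converges in law to $\mathrm{Poisson}(t)$.*

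*(b) The adjusted level $t/\hat J$ satisfies $\limsup P(W(t/\hat J)>0)\le1-e^{-t}$. If $J_1\to0$, this probability converges to $1-e^{-t}$.*

The exponent in Theorem 1 cannot be improved.

**Theorem 2.** *Fix $n\ge4$, $\gamma_0\in(0,1)$ and $\varepsilon\in(0,1/2)$. For each of the following statements, there is a sequence of correlation matrices with $J=O(1)$ and $\kappa=O(p^{1/(n-2)})$ that satisfies it.*

*(a) $\liminf EW(1)\ge1-\varepsilon$, but $\limsup P(W(1)>0)\le\varepsilon$.*

*(b) $\limsup J\le1+\varepsilon$, but conclusions (b) and (c) of Theorem 1 do not both hold.*

Part (a) is incompatible with Theorem 1(b), which implies $\liminf P(W(1)>0)\ge1-e^{-1}$.

## IV. PLANES SPANNED BY PAIRS

The hypotheses of Theorem 1 are in force in this section and the next. Let $L_e=\mathrm{span}(a_i,a_j)$, and let $S_e$ be its unit circle, with normalized arc measure $db$. Under the probability $P^*$, the pair $e$ is uniform among weak pairs and $b$ is uniform on $S_e$.

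### A. Intuition

The pair $e$ is discovered when $Gb$ nearly vanishes for some $b\in S_e$. Given this, a pair whose plane is at distance $u$ from $b$ is discovered with probability at most of order $\min(1,(\epsilon/u)^d)$. We must therefore show that a typical point of a typical plane stays away from the other planes.

Two groups of $\kappa$ strongly correlated variables can produce $\kappa^2$ planes that cross $L_e$. Each crossing affects a fraction of order $\epsilon$ of $S_e$. This suggests the critical relation $\kappa^2\epsilon\asymp1$, that is, $\kappa\asymp p^{1/d}$.

### B. Third points

For unit vectors, let $D(b,c)=\sqrt{1-\langle b,c\rangle^2}$. This is a metric on lines through the origin. Let $D_a(b,c)$ be the same distance between the normalized projections of $b$ and $c$ on $a^\perp$. Computing the volume spanned by $a,b,c$ gives
$$\begin{aligned}\mathrm{dist}(c,\mathrm{span}(a,b))&=D(a,c)\,D_a(b,c),\\ D(b,c)\,\mathrm{dist}(a,\mathrm{span}(b,c))&=D(a,b)\,D(a,c)\,D_a(b,c).\end{aligned}\tag{3}$$

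Put $\zeta=(1/d-x)/(d+1)$ and $\Delta=p^{-1/d-\zeta}$. A pair $e=\{i,j\}$ is *ordinary* if $i$ and $j$ are apart and $\mathrm{dist}(a_k,L_e)>\Delta$ for every $k\notin e$. Let $\mathcal O$ be the set of ordinary pairs.

**Lemma 1.** *All but $o(M)$ pairs are ordinary.*

*Proof.* Put $\Delta_0=4\Delta/(\sigma\delta)$. Since $J$ is bounded, (1) shows that only $O(p^2\Delta_0^d)=o(p)$ pairs have $D(a_i,a_j)\le\Delta_0$. Discard every pair that contains an index from one of these.

Also discard $\{i,j\}$ if $\mathrm{dist}(a_i,L_{jk})\le\sigma$ for some strong partner $k$ of $j$, or if the same holds with $i$ and $j$ exchanged. By packing, this removes $O(p\kappa^2)=o(M)$ pairs. Finally, discard the pairs whose indices are not apart.

For a remaining pair $\{i,j\}$ and any strong partner $k$ of $i$ or $j$, (3) gives
$$\mathrm{dist}(a_k,L_{ij})>\sigma\Delta_0=4\Delta/\delta.\tag{4}$$

Suppose that a remaining pair is not ordinary. Write $a_k=\alpha a_i+\beta a_j+z$, with $k\notin\{i,j\}$, $z\perp L_{ij}$ and $|z|\le\Delta$. By (4), $k$ forms weak pairs with both $i$ and $j$. It follows that $|\alpha|\ge\delta/2$ and $|\beta|\le1/\delta$. For large $p$,
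$$|\langle w_k,w_i\rangle|\ge\delta\sigma^2/2-\eta/\delta-\Delta>\eta.$$
There are therefore at most $\eta p^2$ possibilities for $(i,k)$.

Fix $(i,k)$. By (3), every corresponding $j$ satisfies $D_{a_i}(a_j,a_k)\le\Delta/\delta$, so $a_j$ is within $\sigma$ of $L_{ik}$. Two such indices $j,j'$ satisfy $\mathrm{dist}(a_{j'},L_{ij})\le2\Delta/\delta$, so by (4) they form a weak pair. Packing leaves at most $C$ choices of $j$. ∎

### C. Multiplicity

Let $n_s(b)$ be the number of weak pairs $f$ with $\mathrm{dist}(b,L_f)\le s$.

**Lemma 2.** *For every $y>0$,*
$$\lim_{s\to0}\limsup_{p\to\infty}P^*\big(n_s(b)>\kappa^2p^y\big)=0.$$

*Proof.* The statement is trivial for $y=2$. It suffices to show that its validity for $y$ implies its validity for $2y/3$.

Fix $0<s'<s<1/10$ and put $K=4/\sigma$. Call a unit vector $b$ *heavy* if
$$n_{5s}(b)\le\kappa^2p^y\qquad\text{and}\qquad n_{s'}(b)>\kappa^2p^{2y/3}.$$
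Call a weak pair $f$ *rich* if $S_f$ contains heavy points $b,b'$ at an angle between $Ks'$ and $s$. If $f$ is not rich, covering $S_f$ by arcs of length $s$ shows that its heavy points have measure at most $Cs'/s$.

For each rich $f$, choose such $b,b'$. Associate with $f$ every ordered couple $(e,e')$ of weak pairs satisfying $\mathrm{dist}(b,L_e)\le s'$ and $\mathrm{dist}(b',L_{e'})\le s'$. There are more than $\kappa^4p^{4y/3}$ such couples.

Every unit vector in $L_f$ is a combination of $b$ and $b'$ with coefficients of size at most $2/(Ks')$. It therefore lies within $\sigma$ of $L_e+L_{e'}$. By packing, a given couple is associated with at most $C\kappa^2$ rich pairs.

We next count the couples that occur. Fix $e$, and take a maximal $3s$-separated set of heavy vectors within $s'$ of $L_e$. Their projections on $L_e$ are $s$-separated, so there are at most $Cs^{-2}$ of them. If $(e,e')$ occurs, then $L_{e'}$ passes within $3s+s+s'\le5s$ of one of them. Hence at most $CMs^{-2}\kappa^2p^y$ couples occur.

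The number of rich pairs is consequently at most $CMs^{-2}p^{-y/3}=o(M)$. Thus
$$\limsup_pP^*\big(n_{s'}>\kappa^2p^{2y/3}\big)\le\limsup_pP^*\big(n_{5s}>\kappa^2p^y\big)+Cs'/s.$$
Let $s'\to0$, and then $s\to0$. ∎

### D. The incidence estimate

For $e\in\mathcal O$ and $b\in S_e$, define
$$\Phi(e,b)=\frac1M\sum_f\max\big(\mathrm{dist}(b,L_f),\epsilon\big)^{-d},$$
where the sum runs over the ordinary pairs $f\ne e$ that are not apart from $e$.

**Proposition 1.** *There is a sequence $\omega\to0$, with $\omega\ge\eta$, such that*
$$P^*\big(e\notin\mathcal O\text{ or }\Phi(e,b)>\omega\big)\le\omega.$$

*Proof.* Fix a small $s>0$ and a pair $e\in\mathcal O$. Call $b\in S_e$ *light* if $n_{2s}(b)\le\kappa^2p^\zeta$. Let $\mathcal L$ consist of the ordinary pairs $f\ne e$ whose planes pass within $s$ of some light point. A maximal $s$-separated set of light points shows that
$$|\mathcal L|\le C\kappa^2p^\zeta/s.$$

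Only $o(M)$ pairs fail to be apart from $e$. At a light point, the pairs outside $\mathcal L$ therefore contribute $o(1)$ to $\Phi$.

To treat $\mathcal L$, we claim that for $u\le\delta\Delta/8$,
$$\int_{S_e}\#\{f\in\mathcal L:\mathrm{dist}(b,L_f)\le u\}\,db\le Cu\,(|\mathcal L|+\kappa/\Delta).\tag{5}$$

*1) Transversal planes.* Suppose that a vector of $f$ is farther than $\sigma$ from $L_e$. By symmetry of the principal angles between two planes, some unit vector orthogonal to $L_f$ has a projection of length at least $\sigma$ on $L_e$. Such an $f$ contributes at most $Cu$ to (5).

*2) Nearby planes.* Suppose that both vectors of $f=\{k,l\}$ are within $\sigma$ of $L_e$. For each $b$ counted in (5), label them so that $D(b,a_k)\ge\delta/2$. This is possible because $f$ is weak. Packing leaves $C\kappa$ choices of $k$, and (3) gives
$$D_{a_k}(b,a_l)\le2u/\delta\le\Delta/4.$$

We cannot have $k\in e$. In that case $l\notin e$, and ordinariness of $e$ would give $D_{a_k}(b,a_l)\ge\mathrm{dist}(a_l,L_e)>\Delta$.

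Fix $k\notin e$ and put $h=\mathrm{dist}(a_k,L_e)>\Delta$. For two points $b,b'$ assigned to $k$, (3) gives
$$h\,D(b,b')\le D_{a_k}(b,b')\le4\delta^{-2}h\,D(b,b').$$
If they correspond to the same $l$, then $D(b,b')\le4u/(\delta h)$. Each $l$ therefore contributes at most $Cu/h$.

If they correspond to different $l,l'$, ordinariness of $\{k,l\}$ gives $D_{a_k}(a_l,a_{l'})>\Delta$. Then $D_{a_k}(b,b')\ge\Delta/2$, so $D(b,b')\ge\delta^2\Delta/(8h)$. Hence at most $Ch/\Delta$ indices $l$ contribute. Each $k$ contributes at most $Cu/\Delta$, which proves (5).

Now sum (5) over dyadic $u$ between $\epsilon$ and $\delta\Delta/8$, and bound the remaining terms by $C\Delta^{-d}$ each. Since $d\ge2$ and $M\asymp\epsilon^{-d}$,
$$\begin{aligned}\frac1M\int_{S_e}\sum_{f\in\mathcal L}\max(\mathrm{dist}(b,L_f),\epsilon)^{-d}\,db&\le C\Big(\frac{|\mathcal L|}{M\Delta^d}+\epsilon|\mathcal L|+\frac{\epsilon\kappa}{\Delta}\Big)\\&\le\frac Cs\Big(p^{x+1/d-1}+p^{2x+\zeta-2/d}+p^{x+\zeta-1/d}\Big).\end{aligned}$$
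All three exponents are negative, and the bound is uniform in $e$. Markov's inequality and Lemmas 1 and 2, followed by $s\to0$, show that $\Phi\to0$ in $P^*$-probability. This is the assertion. ∎

## V. ESTIMATION AND ASYMPTOTIC DISTRIBUTION

Put $R=\log(1/\omega)$. Then $R\to\infty$, while $R^k\omega\to0$ for every fixed $k$.

### A. Two discoveries

**Lemma 3.** *Let $1/M\le\tau\le1$. For $e=\{i,j\}\in\mathcal O$, put $A_e=\{T_e\le\tau,\ |X_i|\le R,\ |X_j|\le R\}$. There are events $A_e'\subset A_e$ such that*
$$\sum_{e\in\mathcal O}P(A_e\setminus A'_e)\le CR^m\omega M\tau,\qquad \sum P(A'_e\cap A_f)\le CR^{2m}\omega(M\tau)^2,$$
*where the second sum runs over distinct $e,f\in\mathcal O$ that are not apart.*

*Proof.* Put $r=\tau^{1/d}$. On $A_e$, the map $G|_{L_e}$ has norm at most $CR$, and it sends some unit vector to a vector of length at most $CRr$. Hence $|Gb|\le h:=CRr$ on a subset of $S_e$ of measure at least $r$.

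Call $b$ *clean* if $\Phi(e,b)\le\omega$. Let $A_e'$ be the part of $A_e$ on which the clean points with $|Gb|\le h$ have measure at least $r/2$. On $A_e\setminus A_e'$, the other points with $|Gb|\le h$ have measure at least $r/2$. Since $P(|Gb|\le h)\le Ch^m$, Markov's inequality and Proposition 1 give the first bound.

For unit vectors $b,c$, conditioning on $Gc$ gives
$$P(|Gb|\le h,\ |Gc|\le h)\le Ch^{2m}D(b,c)^{-m}.$$
Let $u=\mathrm{dist}(b,L_f)$. In a suitable angular coordinate $\phi$ for $c\in S_f$, we have $D(b,c)\ge\max(u,|\sin\phi|)$. Thus $\int_{S_f}D(b,c)^{-m}dc\le Cu^{-d}$. Markov's inequality on $S_f$ now gives
$$P(|Gb|\le h,\ A_f)\le Ch^m\min(1,R^m\tau u^{-d})\le Ch^mR^m\tau\max(u,\epsilon)^{-d},$$
where the last step uses $\tau\epsilon^{-d}\ge1$. Finally,
$$P(A_e'\cap A_f)\le\frac2r\int_{\text{clean}}P(|Gb|\le h,\ A_f)\,db.$$
Sum over $f$ using $\Phi\le\omega$, and then sum over $e$. ∎

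### B. Mean and variance

Take up to four mutually apart indices. Given $\mathcal F$, their data vectors are jointly normal with means $\mu_i=G(a_i-w_i)$ and covariance $B\otimes I_m$. The diagonal entries of $B$ lie in $[\sigma^2,1]$, and its other entries are at most $\eta$ in magnitude.

Let $\varphi$ be their joint density. The density of the randomly signed Z-scores is a constant times
$$\int_{\mathbb R^k}\varphi(y_1u_1,\dots,y_ku_k)\prod_l|y_l|^d\,dy.$$
This is jointly continuous in $(u,\mu,B)$ and is bounded by $C\prod(1+|\mu_i|)^d$. The $\mu_i$ have uniformly bounded moments of every order. Consequently, so do $\Lambda$ and the variables $\lambda_e=\int g_ig_j$.

Uniform continuity for bounded $\mu$, together with this domination, gives the following limits in $L^2$ as $p\to\infty$ and $\tau\to0$:
$$\frac{P(T_e\le\tau\mid\mathcal F)}\tau-\lambda_e\to0,\qquad\frac{P(T_e\le\tau,\ T_f\le\tau\mid\mathcal F)}{\tau^2}-\lambda_e\lambda_f\to0.\tag{6}$$
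They are uniform over $e,f\in\mathcal O$ that are apart. By Lemma 1, we also have $M^{-1}\sum_{e\in\mathcal O}\lambda_e-\Lambda\to0$ in $L^2$. In particular, $E\Lambda=J_0+o(1)$.

Let $1\le t=o(M)$. Apply Lemma 3 with $\tau=t/M$, and put $W'=\sum_{e\in\mathcal O}1_{A'_e}\le W(t)$. By (2), (6) and Lemmas 1 and 3,
$$E\big(W(t)-W'\big)=o(t),\qquad EW'^2\le Ct+t^2\big(E\Lambda^2+o(1)\big).\tag{7}$$

For fixed $K$, (6) and the first part of (7) give
$$E[\Lambda W']/t\ge E[\min(\Lambda,K)\Lambda]-o(1)\ge E\Lambda^2-E\Lambda^3/K-o(1).$$
Letting $K\to\infty$ after $p$, we obtain $E(W'/t-\Lambda)^2\le C/t+o(1)$. With (7), this proves Theorem 1(a). It also follows from (7) that $W(t)$ is uniformly integrable for fixed $t$.

### C. Asymptotic distribution

Fix $t>0$ and $t'\ge\max(t,1)$, and write $W=W(t)$. In steps 1 and 2, constants may depend on $t$ and $t'$.

*1) Moving one pair.* For $e=\{i,j\}\in\mathcal O$, let $v$ be the unit vector in $\mathrm{span}(w_i,w_j)$ that is orthogonal to $w_i$ and has $c:=\langle v,w_j\rangle>0$. For large $p$ we have $c\ge\sigma/2$, and $v$ is a combination of $w_i,w_j$ with bounded coefficients. It is orthogonal to $V$ and to $a_i$.

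Write $X_j=yU_i+z$ with $z\perp X_i$, and set
$$G^e=G-zv^T/c.$$
Let $\mathcal G_e\supset\mathcal F$ be generated by $G|_{v^\perp}$ and $y$. The matrix $G^e$ agrees with $G$ on $v^\perp$ and sends $a_j$ to $yU_i$, so it is $\mathcal G_e$-measurable. Let $W^e$ count the weak pairs $f\ne e$ that are discovered at level $t$ when $G$ is replaced by $G^e$.

Given $\mathcal G_e$, the vector $z$ is normal on $X_i^\perp$ with covariance $c^2I_d$. Its density is uniformly bounded and Lipschitz. Moreover, $T_e\le\tau$ means $|z|\le|y|\tan\theta(\tau)$. Hence $P(T_e\le\tau\mid\mathcal G_e)/\tau$ converges in $L^1$ as $\tau\to0$, uniformly in $e$ and $p$.

It follows that for any $\mathcal F$-measurable random function $\psi$ on the integers with $|\psi|\le1$,
$$\frac1tE\sum_{e\in\mathcal O}1_{\{T_e\le t/M\}}\psi(W^e)=\frac1{t'}E\sum_{e\in\mathcal O}1_{\{T_e\le t'/M\}}\psi(W^e)+o(1).\tag{8}$$

*2) Stability of the other pairs.* We show that, with probability tending to one, every false discovery $e$ at level $t'$ is ordinary and satisfies
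$$W^e=W-1_{\{T_e\le t/M\}}.\tag{9}$$

By (2), outside an event of arbitrarily small probability, all these discoveries are ordinary and their data vectors have norms below a constant $K$. Then $\|G^e-G\|\le C\epsilon$ for each of them, with $C$ depending on $K$. Passing to $G^e$ turns the line through $X_k$ by an angle at most $C\epsilon/|X_k|$.

Call a weak pair $f=\{k,l\}$ *near* if
$$\theta_f\le K'\epsilon\,(1+|X_k|^{-1}+|X_l|^{-1}).$$
For a sufficiently large constant $K'$, a pair that is not near is undiscovered at level $t'$, both under $G$ and under each such $G^e$.

Since $d<m$, we have $E\chi^{-d}<\infty$. By (2), with probability tending to one, all near pairs are ordinary and have norms in $[1/R,R]$. They then satisfy $T_f\le CR^d/M$. Lemma 3, with this value of $\tau$, shows that they are mutually apart with probability tending to one. This proves Theorem 1(c).

If $f\ne e$ is near and $k\in f$, it follows that $|\langle v,a_k\rangle|\le C\eta$. Passing to $G^e$ therefore changes $\theta_f$ by at most $CR\eta\epsilon\le\sqrt\eta\,\epsilon$. By (2), the probability that any weak pair has $|\theta_f-\theta(t/M)|\le\sqrt\eta\,\epsilon$ is $O(\sqrt\eta)$. This proves (9).

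*3) The Poisson identity.* Substitute (9) into (8). The exceptional event is negligible because $W(t')$ is uniformly integrable. We get
$$\frac1tE[W\psi(W-1)]=\frac1{t'}E\big[(W(t')-W)\psi(W)+W\psi(W-1)\big]+o(1).$$
Theorem 1(a) at level $t'$ now gives
$$\big|E[t\Lambda\psi(W)-W\psi(W-1)]\big|\le Ct\,\big(t'^{-1/2}+t/t'\big)+o(1),\tag{10}$$
uniformly in $\psi$, with $C$ independent of $t'$.

For every $\lambda>0$ and every set $S$ of nonnegative integers, the Stein–Chen equation
$$\lambda\psi(k)-k\psi(k-1)=1_S(k)-\mathrm{Poisson}(\lambda)(S),\qquad k\ge0,$$
has an explicit solution with $|\psi|\le1$ [11, Lemma 1.1.1]. Take $\lambda=t\Lambda$, and let $S$ be the set on which the conditional probabilities of $W$ exceed the Poisson probabilities. The left side of (10) is then the expected total variation distance in Theorem 1(b). Letting $p\to\infty$ and then $t'\to\infty$ completes the proof of Theorem 1. ∎

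### D. Choice of threshold

We prove Corollary 1. By (1), the expected number of strong pairs discovered at level $t$ is at most $CtJ_1$.

If $J\to1$, the relations $J_0=E\Lambda+o(1)$ and $\Lambda\ge1$ force $J_1\to0$ and $\Lambda\to1$ in $L^1$. Part (a) then follows from the three parts of Theorem 1.

In general, Theorem 1(a) gives $\hat J\ge\Lambda-o_P(1)$, and it gives $\hat J=\Lambda+o_P(1)$ if $J_1\to0$. The variable $\Lambda\ge1$ is tight and $\mathcal F$-measurable. Apply Theorem 1(b) on a fine finite grid of levels and use monotonicity of $W$. This gives $P(W(u/\Lambda)=0)\to e^{-u}$ for every fixed $u>0$. Taking $u$ close to $t$ on either side proves part (b). ∎

## VI. EXAMPLES

### A. Singular populations

Take all contrasts $Y_a-Y_b$, $a<b$, of independent standard normal variables. Every contrast belongs to many singular triples. The correlations are $0$ or $\pm1/2$, and a vanishing fraction are nonzero. Hence $J\to1$, and Corollary 1(a) applies.

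Alternatively, choose the $a_i$ as normalized random sign vectors of length $C\log p$, with $C$ large. With probability tending to one, all correlations are at most $1/2$ in magnitude and their mean square is $o(1)$. For such a choice, a population of rank $O(\log p)$ has the same limiting false alarm law as $p$ independent variables.

### B. The critical exponent

We prove Theorem 2. Fix a small $\rho\in(0,1)$ with $\rho^2\le\gamma_0<(1+\rho^2)^{-1/2}$, and fix $A>0$. Let $\kappa\to\infty$ and put $H=\lceil\kappa^{d-1}/A^d\rceil$. Take the $p=H\kappa\sim(\kappa/A)^d$ data vectors
$$X_{g,l}=Z_g+\frac{\rho l}{\kappa}Z_0,\qquad 1\le g\le H,\quad 1\le l\le\kappa,$$
where the $Z_g$ are independent standard normal vectors in $\mathbb R^m$. Their variances lie in $[1,2]$, which affects (2) only through constants.

The strong pairs are exactly those within a group $g$. The population angle between positions $l$ and $l'$ in a group is at least $\rho|l-l'|/(2\kappa)$. Since $d\ge2$, (1) gives $J_1\le C(A/\rho)^d$. Correlations between groups are at most $\rho^2$. We may therefore choose $\rho$ so that $|J_0-1|\le\varepsilon/2$ for large $p$. In particular, $\liminf EW(1)\ge1-\varepsilon$.

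**Lemma 4.** *There are constants $c,t_0>0$, independent of $A$, with the following property. For fixed $t\ge t_0$ and large $p$, with probability at least $1-\varepsilon/2$, each false discovery at level $1$ forces at least $cA^2t^{1/d}$ discoveries at level $t$ between the same two groups.*

*Proof.* By (2), we can choose $K$ large and then $\beta\le1/(2K^2)$ small so that the following event has probability at least $1-\varepsilon/2$. We have $|Z_0|\le K$, and every false discovery at level $1$ has both norms in $[1/K,K]$ and both positions in $[2\beta\kappa,(1-2\beta)\kappa]$.

Order such a discovery so that
$$X_{h,l'}=\lambda X_{g,l}+z,\qquad|\lambda|\le1,\qquad|z|\le CK\epsilon.$$
Put $\alpha=c_1t^{1/d}\kappa\epsilon$, where $c_1>0$ is a small constant. Then $\alpha\to0$.

Consider the fractional parts of $\lambda k$ for $1\le k\le\beta\kappa$. Some interval of length $\alpha$ contains at least $\beta\kappa\alpha/4$ of them. Subtracting the smallest corresponding $k$ gives at least that many integer pairs $(k,k')$ with $0\le k\le\beta\kappa$ and $|k'-\lambda k|\le\alpha$. For each of them,
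$$|X_{h,l'+k'}-\lambda X_{g,l+k}|\le|z|+K\alpha/\kappa\le K(C+c_1t^{1/d})\epsilon.$$
The shifted positions are in range, and both shifted vectors have norm at least $1/(3K)$. If $c_1$ is small and $t_0$ is large in terms of $K$, each shifted pair is discovered at level $t$. The count follows from $\kappa^2\epsilon\to A^2$. ∎

By Lemma 4, (2) and Markov's inequality,
$$\limsup P(W(1)>0)\le\frac\varepsilon2+\frac{Ct_0}{cA^2t_0^{1/d}}.$$
Taking $A$ large proves Theorem 2(a).

For part (b), take $A$ so small that $J_1\le\varepsilon/2$, and then take $t\ge t_0$ with $cA^2t^{1/d}\ge2$. If Theorem 1(b) held, there would be a false discovery at level $1$ with limiting probability at least $1-e^{-1}$. By Lemma 4, with probability bounded away from zero, there would be two discoveries at level $t$ between the same two groups. These share a variable or are joined by a strong pair, contradicting Theorem 1(c). ∎

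## VII. CONCLUSION

For Gaussian data with fixed $n\ge4$ and bounded $J$, pairwise conditions give a mixed Poisson law for false discoveries when each variable has $O(p^x)$ strong partners and $x<1/(n-2)$. No assumption on rank or on higher-order dependence is needed in this range. At the exponent $1/(n-2)$, a single shared factor with equally spaced loadings makes false discoveries cluster.

The counterexamples have $J$ bounded, and $J$ can be held arbitrarily close to one, but it does not tend to one. We have not determined whether $J\to1$ alone implies the Poisson law. Hubs, partial correlations and rates of convergence, which are treated under sparsity in [3], are also outside the scope of these results.
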